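# Learning and approximately self-confirming long-run biases: sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a sophisticated, ambiguity averse decision maker who repeatedly faces the same problem and learns from the outcomes of his own actions. Battigalli, Francetich, Lanzani and Marinacci (2019) state that his behavior converges to a self-confirming equilibrium. We show that this fails for every positive discount factor $\delta$ and every ambiguity averse attitude other than neutrality: he may choose a strictly dominated action forever. We prove instead convergence to an $\varepsilon$-self-confirming equilibrium, allowing arbitrary priors and nonstationary strategies. Under constant absolute ambiguity aversion $\lambda$, the smallest valid $\varepsilon$ is $\min\{1,\delta^2\min\{\lambda,1\}/(1-\delta)\}$ up to an absolute constant, and it tends to exactly $\min\{\delta,\delta^2/(1-\delta)\}$ as $\lambda\to\infty$. Convergence is exact for stationary strategies with one ambiguous action, and in every problem if ambiguity is evaluated over lifetime utility.

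*JEL classification:* C72; D81; D83

*Keywords:* Learning; Ambiguity aversion; Self-confirming equilibrium; Information avoidance

## 1. Introduction

We study where experimentation leads a decision maker (DM) who does not know the distribution of the states of nature. He updates by Bayes rule, evaluates each period's payoff with the smooth criterion of Klibanoff et al. (2005), and discounts the resulting certainty equivalents. His preferences may be dynamically inconsistent, and he correctly anticipates his future choices.

This is the model of Battigalli, Francetich, Lanzani and Marinacci (2019, henceforth BFLM). Their main result, Proposition 3, assumes a finitely supported prior, a stationary strategy, and a consistency condition. It asserts almost sure convergence to a self-confirming equilibrium (SCE): long-run actions confirm the limit belief and are one-period best replies to it.

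The best-reply assertion is false. An action that pays more today may reveal information that a later self would use in a way that the current self dislikes. Example 1, with three states and three actions, satisfies all the hypotheses of BFLM, and the DM always chooses a strictly dominated action. We then establish three results.

First, behavior converges to an $\varepsilon$-SCE, where $\varepsilon$ is explicit and depends only on patience and ambiguity attitudes (Theorem 1). Neither finite support nor stationarity is needed. Consistency is required only path by path, in a form that is also necessary when the prior has finite support.

Second, we give conditions for exact convergence (Theorem 2). One covers the problems with a single ambiguous action on which BFLM concentrate their comparative dynamics. Another provides an exact learning foundation for the SCE of Battigalli et al. (2015) in every problem: the DM should discount first and take the certainty equivalent afterwards.

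Third, the bound is sharp (Theorem 3). Under constant absolute ambiguity aversion it has the right order for all parameter values, and it has the right constant when ambiguity aversion is high or patience is low. The lower bounds already hold under the hypotheses of BFLM.

*Related literature* For expected utility maximizers, asymptotic myopic optimality goes back to Easley and Kiefer (1988). Battigalli and Lanzani (2024) explain the connection with SCE, and Rosenberg et al. (2010) bound total experimentation for arbitrary priors. The latter argument uses the DM's option to ignore all future observations, which our DM cannot commit to do. Esponda and Pouzo (2016) and Fudenberg et al. (2021) study misspecified expected utility maximizers. Formenti (2026) extends SCE, as a steady-state concept, to players who fear misspecification. We know of no earlier correction or strengthening of the convergence result of BFLM.

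It is well known that dynamically inconsistent agents may refuse free information (Wakker, 1988; Carrillo and Mariotti, 2000; Siniscalchi, 2011). Our contribution is to determine how much this motive can distort the limit of learning. Our treatment of beliefs uses the martingale argument of Doob (1949) and a change of measure in the spirit of Kalai and Lehrer (1993). The lower-bound construction uses the secret-sharing scheme of Shamir (1979).

*Outline* Sections 2–4 introduce the environment, beliefs, and preferences. Section 5 contains the counterexample and the convergence theorems, and Section 6 establishes sharpness. Section 7 concludes. All proofs are in the Appendix.

## 2. Framework

### 2.1. Static environment

The sets $S$ of states, $A$ of actions, and $M$ of outcomes are finite. Feedback is $f:A\times S\to M$ and utility is $u:A\times M\to\mathbb R$. The true model $\bar\theta$ lies in a compact set $\Theta\subseteq\Delta(S)$. Under model $\theta$, action $a$ has outcome distribution and expected payoff
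$$F(a,\theta)=\theta\circ f(a,\cdot)^{-1},\qquad R(a,\theta)=\sum_m u(a,m)F(a,\theta)(m).$$
We choose units so that $R$ takes values in $[0,1]$.

Ambiguity attitudes are given by a continuous, strictly increasing, concave function $\phi:[0,1]\to\mathbb R$. For a belief $\nu\in\Delta(\Theta)$ and a measurable $X:\Theta\to[0,1]$, let
$$C_\nu(X)=\phi^{-1}\Big(\int\phi(X)\,d\nu\Big),\qquad \bar V(a,\nu)=C_\nu(R(a,\cdot)).$$
For any $[0,1]$-valued random variable $Z$ we likewise write $C(Z)=\phi^{-1}(\mathbb E\phi(Z))$.

We use three elementary facts:

- $C(Z)\le\mathbb EZ$.
- $\bar V(a,\cdot)$ is weakly continuous.
- $C_\nu(X)-C_{\nu'}(X')\to0$ uniformly as $\|\nu-\nu'\|_{TV}+\int|X-X'|\,d\nu\to0$, because $\phi$ and $\phi^{-1}$ are uniformly continuous. We call this *uniform continuity of $C$*.

We say that $\phi$ is *regular* if $C$ is a concave functional of the random variable. By the Hölder and Minkowski inequalities, the usual specifications are regular. They include $\phi_\lambda(x)=-e^{-\lambda x}$ with $\lambda>0$, and the affine, power, and logarithmic functions.

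### 2.2. Dynamic environment

States are i.i.d. A history $h$ is a finite sequence of action–outcome pairs, and $ham$ denotes $h$ followed by $(a,m)$. A strategy $\alpha$ assigns an action to each history. Given $\alpha$, let $P_\theta$ be the law of the infinite path under $\theta$. We write $h_t$ for the history preceding period $t$, and $a_t=\alpha(h_t)$. An action is *recurrent* if it is played infinitely often, and $A_\infty$ is the set of recurrent actions.

Let $X_k^{h,a}(\theta)$ be the expected payoff $k$ periods after $h$ when the DM chooses $a$ at $h$ and then follows $\alpha$. With $X_k^h=X_k^{h,\alpha(h)}$, we have
$$X_0^{h,a}=R(a,\cdot),\qquad X_{k+1}^{h,a}=\sum_mF(a,\cdot)(m)\,X_k^{ham}.\tag{1}$$

## 3. Models and learning

The prior $\mu$ is any Borel probability measure on $\Theta$. The likelihood of $h=(a_\tau,m_\tau)_\tau$ is $L_\theta(h)=\prod_\tau F(a_\tau,\theta)(m_\tau)$. A history is *possible* if $\int L_\theta(h)\,d\mu>0$. In that case Bayes rule defines the posterior $\mu_h$.

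Action $a$ *confirms* belief $\nu$ if $\nu\{\theta:F(a,\theta)=F(a,\bar\theta)\}=1$.

**Definition 1.** Beliefs *settle at $\nu$* on a path if all its histories are possible, $\mu_{h_t}\to\nu$ weakly, and every recurrent action confirms $\nu$. A path is *explained* if some atom $\theta$ of $\mu$ satisfies $L_\theta(h_t)>0$ for all $t$ and $F(a,\theta)=F(a,\bar\theta)$ for all $a\in A_\infty$.

**Proposition 1.** *Fix any strategy. Consider the event that beliefs settle and*
$$\limsup_{t\to\infty}\ \sup_{k\ge0}\int X_k^{h_t}\,d\mu_{h_t}\ \le\ r^*:=\max_{a\in A_\infty}R(a,\bar\theta).\tag{2}$$
*For $\mu$-almost every $\bar\theta$, this event has $P_{\bar\theta}$-probability one. For every $\bar\theta$, it contains $P_{\bar\theta}$-almost every explained path.*

BFLM assume *eventual consistency*: there is a fixed date at which, almost surely, some model in the support of the posterior induces the same conditional law of the path as $\bar\theta$. Such a model is almost surely never refuted, and by the law of large numbers it agrees with $\bar\theta$ on recurrent actions. Under their assumptions, therefore, almost every path is explained.

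With finite support, our condition cannot be weakened. If beliefs settle at $\nu$, any $\theta$ with $\nu(\theta)>0$ explains the path.

## 4. Value

Fix $\delta\in[0,1)$. For a stream $c=(c_k)_{k\ge0}$, let $D(c)=(1-\delta)\sum_k\delta^kc_k$. At a possible history, define
$$W(h,a)=D\Big(\big(C_{\mu_h}(X_k^{h,a})\big)_{k\ge0}\Big),\qquad W(h)=W(h,\alpha(h)).\tag{3}$$
This is criterion (5) of BFLM multiplied by $1-\delta$.

Since certainty equivalents are taken date by date, the DM dislikes ambiguity about the timing of payoffs even when their present value is known. To measure this effect, let $\kappa(\ell)$ be the supremum of the premium $\mathbb EZ-C(Z)$ over random variables confined to a subinterval of $[0,1]$ of length at most $\ell$. Set
$$\pi=\min\Big\{\delta,\ (1-\delta)\,\kappa\Big(\frac{\delta}{1-\delta}\Big)+\delta\,\kappa(1)\Big\}.$$

**Lemma 1.** *Let $w\in[0,1]$, and let $Z_0,Z_1,\dots$ be $[0,1]$-valued random variables with $D(Z)\ge w$ almost surely. Then $D((C(Z_k))_k)\ge w-\pi$.*

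## 5. Self-confirming equilibrium and learning

### 5.1. Approximate self-confirming equilibrium

**Definition 2.** A triple $(a,\nu,\bar\theta)$ is an *$\varepsilon$-SCE* if $a$ confirms $\nu$ and
$$\max_{b\in A}\bar V(b,\nu)\le \bar V(a,\nu)+\varepsilon.$$
A path *converges to an $\varepsilon$-SCE* if beliefs settle at some $\nu$ and $(a,\nu,\bar\theta)$ is an $\varepsilon$-SCE for every recurrent $a$.

Confirmation implies $\bar V(a,\nu)=R(a,\bar\theta)$. For $\varepsilon=0$ we recover the notions used by BFLM.

### 5.2. Rational learning dynamics

**Definition 3.** A strategy is *rational* if $W(h)\ge W(h,a)$ for every possible $h$ and every $a$. It is *stationary* if it chooses the same action at any two possible histories with the same posterior.

BFLM include stationarity in their definition of rationality, so our class of strategies is larger. It is never empty.

**Proposition 2.** *For every prior there is a rational strategy whose choice at a possible history depends only on the date and the posterior.*

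Proposition 3 of BFLM states that, for a finitely supported prior that is almost surely never surprised, every stationary rational strategy satisfying eventual consistency converges almost surely to a $0$-SCE. The conditions of no surprise and eventual consistency both hold when $\mu(\bar\theta)>0$. The next example refutes that statement.

**Example 1** *(A dominated action forever).* Let $S=\{1,2,3\}$, and let the prior be uniform on the three degenerate models. Payoffs, in unnormalized units, and feedback are as follows.

| Action | State 1 | State 2 | State 3 | Partition revealed |
|---|---|---|---|---|
| $s$ | 19 | 19 | 19 | $\{1,2,3\}$ |
| $b$ | 20 | 20 | 20 | $\{1\},\{2,3\}$ |
| $e$ | 1 | 1 | 400 | $\{1,2\},\{3\}$ |

Let $\delta=1/2$ and $\phi(x)=-1/x$. Posteriors are uniform on their supports, so certainty equivalents are harmonic means, denoted by $H$. Consider the stationary strategy that chooses $s$ at support $\{1,2,3\}$, chooses $e$ at $\{2,3\}$ and $\{3\}$, and chooses $b$ at $\{1\}$, $\{2\}$, and $\{1,2\}$. No other support can arise.

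At $\{1\}$, $\{2\}$, $\{3\}$, and $\{1,2\}$, the strategy earns the highest feasible payoff at every date under each remaining model. At $\{2,3\}$ its value is
$$\tfrac12H(1,400)+\tfrac12H(20,400)=\tfrac{400}{401}+\tfrac{400}{21}>20.04.$$
A deviation to $s$ or $b$ leaves this belief unchanged and pays at most 20 in the current period, so it is worse.

At the prior, the strategy has value 19, whereas
$$W(h,b)=10+\tfrac14H(20,1,400)+\tfrac14H(20,20,400)=10+\tfrac{300}{421}+\tfrac{300}{41}<18.03,$$
$$W(h,e)=\tfrac12H(1,1,400)+\tfrac12H(20,20,400)=\tfrac{200}{267}+\tfrac{600}{41}<15.4.$$
The strategy is therefore rational, and it plays $s$ forever. Since $b$ strictly dominates $s$, no belief makes $s$ an SCE action. ▲

The proof in BFLM breaks down in their Lemma 10, where a minimum over outcomes is moved inside a sum over dates. In the example, the two outcomes of $b$ lead to the streams of certainty equivalents $(20,20,\dots)$ and $(\frac{800}{401},\frac{800}{21},\frac{800}{21},\dots)$. Each is worth at least 20, but their date-by-date minimum is worth less than 11.

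### 5.3. Convergence

**Theorem 1.** *Let $\mu$ be any prior and $\alpha$ any rational strategy. Put*
$$\varepsilon=\min\Big\{\delta,\ \frac{\delta\pi}{1-\delta}\Big\}\ \text{ if $\phi$ is regular},\qquad \varepsilon=\frac{\delta\pi}{(1-\delta)^2}\ \text{ otherwise}.$$

*(i) For $\mu$-almost every $\bar\theta$, $P_{\bar\theta}$-almost every path converges to an $\varepsilon$-SCE.*

*(ii) For every $\bar\theta$, $P_{\bar\theta}$-almost every explained path converges to an $\varepsilon$-SCE.*

The reason is easiest to see for regular $\phi$. A long-run action with payoff $r$ is almost unambiguous, and it remains so after a deviation. Every later self can therefore secure a value of almost $r$. By Lemma 1, the current self values their combined behavior at no less than about $r-\pi$. Thus he does not forgo a one-period gain larger than $\delta\pi/(1-\delta)$.

An action $a$ is *$\mu$-ambiguous* if $F(a,\cdot)$ is not constant on $\operatorname{supp}\mu$.

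**Theorem 2.** *Conclusions (i) and (ii) of Theorem 1 hold with $\varepsilon=0$ in each of the following cases.*

*(a) The strategy is rational, and either $\delta=0$ or $\phi$ is affine.*

*(b) The strategy is rational and stationary, and the maps $f(a,\cdot)$ of all $\mu$-ambiguous actions induce the same partition of $S$.*

*(c) The strategy is rational when $W$ is replaced by the lifetime criterion*
$$\widehat W(h,a)=C_{\mu_h}\big(D((X_k^{h,a})_k)\big).$$

Case (b) covers a unique ambiguous action, as well as feedback that is independent of the action. Example 1 shows that two ambiguous actions are enough for failure.

The criterion in (c) applies the smooth model to whole continuation plans, as Battigalli, Catonini, Lanzani and Marinacci (2019) do in sequential games. It can also be dynamically inconsistent. Dynamic inconsistency by itself therefore does not prevent convergence to SCE.

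## 6. Comparative dynamics for changes in ambiguity aversion and patience

Let $\mathcal E(\phi,\delta)$ be the infimum of the numbers $\varepsilon\ge0$ for which the conclusions of Theorem 1 hold for every decision problem, prior, and rational strategy.

**Definition 4.** Let $r<v$. An *$(r,v)$-trap* is a problem with finitely many models and a full-support prior, together with a stationary rational strategy, such that the DM forever chooses an action paying $r$ in every state although another action pays $v$ in every state.

A trap satisfies every hypothesis of BFLM and shows that $\mathcal E\ge v-r$. All the lower bounds below come from traps.

**Theorem 3.**

*(i) $\mathcal E(\phi,\delta)=0$ if and only if $\delta=0$ or $\phi$ is affine.*

*(ii) For all $\lambda>0$ and $\delta\in(0,1)$,*
$$\frac{B}{68}\le\mathcal E(\phi_\lambda,\delta)\le B,\qquad\text{where } B=\min\Big\{1,\ \frac{\delta^2}{1-\delta}\min\{\lambda,1\}\Big\}.$$

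*(iii) For every $\delta\in(0,1)$,*
$$\sup_{\phi\text{ regular}}\mathcal E(\phi,\delta)=\lim_{\lambda\to\infty}\mathcal E(\phi_\lambda,\delta)=\min\Big\{\delta,\ \frac{\delta^2}{1-\delta}\Big\}.$$

*(iv) If $\phi$ has a continuous positive derivative on $[0,1]$, then $\mathcal E(\phi,\delta)/\delta^2\to\kappa(1)$ as $\delta\to0$.*

*(v) If $\phi$ is strictly concave and $0<r<v<1$, then an $(r,v)$-trap exists for every $\delta$ close enough to 1.*

By (ii), SCE is a uniformly good approximation for a patient DM exactly when $\lambda$ is small relative to $1-\delta$. By (v), even slight ambiguity aversion can lead a sufficiently patient DM to forgo almost the entire payoff range in every period.

Large losses require more than the mechanism of Example 1. There, $b$ becomes uninformative after one use, so later selves can collect its payoff without fear. In our construction each use of $b$ unlocks a slightly better investment whose timing is ambiguous beforehand. Later selves then avoid $b$ as well, and the losses accumulate backward.

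## 7. Concluding remarks

Under criterion (3), learning confirms the DM's beliefs but need not make his actions one-period best replies. Theorems 1 and 3 measure the discrepancy, and Theorem 2 gives conditions under which it vanishes.

We have treated only concave $\phi$. For nonregular $\phi$, we do not know whether the additional factor $1/(1-\delta)$ in Theorem 1 is needed. Our sharp traps use large problems that vary with the parameters, so better bounds may hold when the number of models is fixed.

## Appendix A. Proofs and related material

### A.1. Models and learning

**Proof of Proposition 1.** Let $E$ be the set of paths with the following properties.

(a) All histories are possible, and $\mu_{h_t}$ converges weakly to some $\nu$.

(b) For each $a\in A_\infty$, the empirical distribution of the outcomes of $a$ converges to some $q_a$, and $\nu\{\theta:F(a,\theta)=q_a\}=1$.

(c) The left side of (2) is at most $\max_{a\in A_\infty}\sum_mq_a(m)u(a,m)$.

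The definition of $E$ does not involve the true model.

Under any $P_\theta$, the path can be generated by drawing in advance an i.i.d. sequence of outcomes for each action. By the strong law, almost surely $q_a$ exists and equals $F(a,\theta)$ for every recurrent $a$. Hence $P_{\bar\theta}$-almost every path in $E$ belongs to the event in the proposition.

Let $\mathbb P(d\theta,\cdot)=\mu(d\theta)P_\theta(\cdot)$ and $\mathcal F_t=\sigma(h_t)$. We show that $\mathbb P(E)=1$. Impossible histories have probability zero. Martingale convergence, applied to a countable dense set of continuous functions on $\Theta$, gives (a), with $\nu$ the conditional distribution of $\theta$ given $\mathcal F_\infty$. Since $A_\infty$ and $q_a$ are $\mathcal F_\infty$-measurable, conditioning the almost sure identity $F(a,\theta)=q_a$ on $\mathcal F_\infty$ gives (b).

For (c), put $Y_T=\sup_{t\ge T}R(a_t,\theta)$. For $t\ge T$ and all $k$,
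$$\int X_k^{h_t}d\mu_{h_t}=\mathbb E[R(a_{t+k},\theta)\mid\mathcal F_t]\le\mathbb E[Y_T\mid\mathcal F_t].$$
Let $t\to\infty$ and then $T\to\infty$. The right side tends to $\mathbb E[\max_{a\in A_\infty}R(a,\theta)\mid\mathcal F_\infty]$, which is the bound in (c).

Thus $P_\theta(E)=1$ for $\mu$-almost every $\theta$, and in particular for every atom.

Now fix any $\bar\theta$. For an atom $\theta$ and a history $h$ with $L_\theta(h)>0$, let $G(\theta,h)$ be the set of paths that extend $h$ and afterwards use only actions with $F(a,\theta)=F(a,\bar\theta)$. On this set the likelihood ratio is constant after $h$, so the restrictions of the two laws to it satisfy
$$P_{\bar\theta}=\frac{L_{\bar\theta}(h)}{L_\theta(h)}\,P_\theta.$$
Consequently $P_{\bar\theta}(G(\theta,h)\setminus E)=0$. These countably many sets cover the explained paths. □

### A.2. Value

**Proof of Lemma 1.** Since $Z_k\le1$, we have $Z_0\ge(w-\delta)/(1-\delta)$. The date-zero term alone gives $D((C(Z_k))_k)\ge w-\delta$.

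Next, replace $Z_0$ by $Z_0'=\min\{Z_0,w/(1-\delta)\}$. The discounted sum remains at least $w$, and $Z_0'$ lies in an interval of length $\delta/(1-\delta)$. Moreover,
$$C(Z_0)\ge C(Z_0')\ge\mathbb EZ_0'-\kappa\big(\tfrac{\delta}{1-\delta}\big),\qquad C(Z_k)\ge\mathbb EZ_k-\kappa(1)\quad(k\ge1).$$
Taking the discounted sum gives the second bound in the definition of $\pi$. □

**Proof of Proposition 2.** We use the standard truncation argument (cf. Fudenberg and Levine, 1983). Order $A$ and fix $T$. Prescribe the first action at impossible histories and at histories of length at least $T$. At the other histories, work backward and choose the first maximizer of $W(h,\cdot)$.

From a possible $h$, $\mu_h$-almost every model reaches only possible histories. Their posteriors are determined by $\mu_h$ and the subsequent actions and outcomes. By backward induction, choices therefore depend only on the date and the posterior.

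As $T\to\infty$, a subsequence of these strategies converges pointwise. Each $X_k^{h,a}$ depends on finitely many choices and $\delta<1$, so every $W(h,a)$ converges as well. The limit strategy has the required properties. □

### A.3. Convergence

Let $p(m\mid h,b)=\int F(b,\theta)(m)\,d\mu_h$. Throughout, we omit outcomes of probability zero from sums. Bayes rule reads
$$p(m\mid h,b)\,\mu_{hbm}(d\theta)=F(b,\theta)(m)\,\mu_h(d\theta).\tag{4}$$
Together with (1) and the concavity of $\phi$, it gives
$$\int\phi(X_{k+1}^{h,b})\,d\mu_h\ge\sum_mp(m\mid h,b)\int\phi(X_k^{hbm})\,d\mu_{hbm}.\tag{5}$$

**Proof of Theorem 1.** By Proposition 1, it suffices to consider a path on which beliefs settle at $\nu$ and (2) holds. Choose a recurrent $a^*$ with $R(a^*,\bar\theta)=r^*$, and put $q=F(a^*,\bar\theta)$. For every possible history, on or off the path, define
$$d(h)=\int\|F(a^*,\theta)-q\|_1\,d\mu_h.$$
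Call a sequence $(h^n)$ of possible histories *null* if $d(h^n)\to0$. The realized sequence $(h_t)$ is null, so we may define
$$\underline w=\lim_{\eta\downarrow0}\ \inf\{W(h):h\text{ possible},\ d(h)\le\eta\}.$$
Every null sequence has $\liminf W(h^n)\ge\underline w$, and some null sequence has $W(h^n)\to\underline w$.

By (4), $p(m\mid h,b)\,d(hbm)\le d(h)$. Hence, if $(h^n)$ is null and $p(m\mid h^n,b)$ has a positive limit, then $(h^nbm)$ is null.

*Step 1: the value of a deviation.* We claim that, for every null sequence and every action $b$,
$$\liminf_n\big[W(h^n,b)-(1-\delta)\bar V(b,\mu_{h^n})\big]\ge\delta(\underline w-\pi)^+.\tag{6}$$
Pass to a subsequence that attains the lower limit. By diagonalization, we may assume that $p(\cdot\mid h^n,b)\to p$ and that
$$C_{\mu_{h^nbm}}(X_k^{h^nbm})\to c_k^m$$
for all $k$ and all $m$ with $p(m)>0$. For these $m$, the sequence $(h^nbm)$ is null, so $D(c^m)\ge\underline w$.

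Let the random stream $Z$ equal $c^m$ with probability $p(m)$. By (5), $\liminf_n C_{\mu_{h^n}}(X_{k+1}^{h^n,b})\ge C(Z_k)\ge0$. Fatou's lemma and Lemma 1 give (6).

*Step 2: a lower bound on $\underline w$.* Take a null sequence with $W(h^n)\to\underline w$. Along it, $\bar V(a^*,\mu_{h^n})\to r^*$. Rationality and (6) yield $\underline w\ge(1-\delta)r^*+\delta(\underline w-\pi)$, that is,
$$\underline w\ge r^*-\frac{\delta\pi}{1-\delta}.\tag{7}$$

Suppose that $\phi$ is regular. If $q(m)>0$, then (4) implies $\|\mu_{h^na^*m}-\mu_{h^n}\|_{TV}\to0$. Also, by (1),
$$\int\Big|X_{k+1}^{h^n,a^*}-\sum_mq(m)X_k^{h^na^*m}\Big|\,d\mu_{h^n}\le d(h^n).$$
Concavity and uniform continuity of $C$ therefore give
$$W(h^n)\ge W(h^n,a^*)\ge(1-\delta)r^*+\delta\sum_mq(m)W(h^na^*m)-o(1).$$
In the limit, $\underline w\ge(1-\delta)r^*+\delta\underline w$. Thus, in the regular case,
$$\underline w\ge r^*.\tag{8}$$

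*Step 3: recurrent actions.* Fix a recurrent $a$. Let $r=R(a,\bar\theta)$ and $v=\max_b\bar V(b,\nu)$. Along the dates at which $a$ is played, (2) and $C(Z)\le\mathbb EZ$ imply
$$\limsup W(h_t)\le(1-\delta)r+\delta r^*.\tag{9}$$
Apply (6) along these dates to an action attaining $v$. By rationality,
$$(1-\delta)v+\delta(\underline w-\pi)^+\le(1-\delta)r+\delta r^*.\tag{10}$$
Combining (10) with (7) gives $v-r\le\delta\pi/(1-\delta)^2$.

If $\phi$ is regular, (8) and (9) give $r^*\le\underline w\le(1-\delta)r+\delta r^*$, so $r=r^*=\underline w$. Then (10) implies both $(1-\delta)(v-r)\le\delta\pi$ and $(1-\delta)v\le r$. The latter gives $v-r\le\delta v\le\delta$. □

**Proof of Theorem 2.** In case (a), $\pi=0$ and Theorem 1 applies. In the other cases, fix a path on which beliefs settle at $\nu$ and (2) holds.

*Case (b).* Let $A^1$ be the set of $\mu$-ambiguous actions and $A^0=A\setminus A^1$. By stationarity and induction on $k$, the function $X_k^h$ depends on $h$ only through $\mu_h$, up to $\mu_h$-null sets.

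An action $a\in A^0$ has a known expected payoff $r_a$ and leaves beliefs unchanged. Thus $W(h,a)=(1-\delta)r_a+\delta W(h)$. If $A^0\neq\emptyset$, rationality gives
$$W(h)\ge r_0:=\max_{a\in A^0}r_a.$$
Say that $\alpha$ *stops* at $h$ if $\alpha(h)\in A^0$. That action is then repeated forever, and both its payoff and $W(h)$ equal $r_0$. This settles the case $A^1=\emptyset$.

Otherwise, define
$$\Phi(\nu')=\max_{a\in A^1}\int\phi(R(a,\cdot))\,d\nu'.$$
All actions in $A^1$ produce the same posterior state by state, and hence the same continuation payoffs. So whenever $\alpha(h)\in A^1$, this action attains $\Phi(\mu_h)$.

We claim that $\alpha$ stops at a possible $h$ only if $\Phi(\mu_h)\le\phi(r_0)$. Let $\bar\Phi$ be the supremum of $\Phi(\mu_h)$ over possible stopping histories, and suppose that $\bar\Phi>\phi(r_0)$. Given $\eta>0$, choose such a history with $\Phi(\mu_h)>\bar\Phi-\eta$, and deviate to an action $b$ attaining $\Phi(\mu_h)$.

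Let $(\nu_k,b_k)_{k\ge0}$ be the ensuing beliefs and actions under the DM's predictive law. The process $\Phi(\nu_k)$ is a maximum of martingales, hence a submartingale. If $b_k\in A^1$, then $\int\phi(R(b_k,\cdot))\,d\nu_k=\Phi(\nu_k)$. If $b_k\in A^0$, this integral equals $\phi(r_0)$, and $\Phi(\nu_k)\le\bar\Phi$. In both cases the integral is at least $\Phi(\nu_k)-\bar\Phi+\phi(r_0)$. By Jensen's inequality, for every $k$,
$$\int\phi(X_k^{h,b})\,d\mu_h\ge\mathbb E\Phi(\nu_k)-\bar\Phi+\phi(r_0)\ge\phi(r_0)-\eta.$$
For $k=0$ the left side exceeds $\bar\Phi-\eta$. Hence, as $\eta\to0$,
$$W(h,b)\ge(1-\delta)\phi^{-1}(\bar\Phi)+\delta r_0-o(1).$$
For small $\eta$ this exceeds $r_0=W(h)$, contradicting rationality. The claim follows.

If $\alpha$ stops on the path, the claim gives an SCE. If it never stops, each recurrent action attains $\Phi(\nu)$ by continuity, and so has payoff $r^*=\phi^{-1}(\Phi(\nu))$. When $A^0\ne\emptyset$, (2) also gives $r_0\le\limsup W(h_t)\le r^*$. Every recurrent action is therefore a best reply to $\nu$.

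*Case (c).* Write $\widehat W(h)=\widehat W(h,\alpha(h))$. By (1), (4), and the concavity of $\phi$,
$$\phi(\widehat W(h,b))\ge(1-\delta)\phi(\bar V(b,\mu_h))+\delta\sum_mp(m\mid h,b)\,\phi(\widehat W(hbm)).\tag{11}$$
Define $a^*$, null sequences, and $\underline w$ as in the proof of Theorem 1, with $\widehat W$ in place of $W$. Along a null sequence, the sum in (11) has lower limit at least $\phi(\underline w)$. Taking $b=a^*$ along a null sequence that attains $\underline w$ gives $\underline w\ge r^*$.

By Jensen's inequality and (2), bound (9) also holds for $\widehat W$. Hence every recurrent action has payoff $r^*$, and $\widehat W(h_t)\to r^*$. Applying (11) along the path gives
$$\phi(r^*)\ge(1-\delta)\phi(\bar V(b,\nu))+\delta\phi(r^*)$$
for every $b$. Thus $\bar V(b,\nu)\le r^*$. □

### A.4. Comparative dynamics

Fix $\delta\in(0,1)$, $0<r<v<1$, and an integer $n\ge1$. Put $\eta=(1-r)/n$ and $w_i=r+i\eta$ for $0\le i\le n$.

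A *saving rule* is a map $g:\{0,\dots,n\}\to\{0,\dots,n\}$ with $g(i)\ge i$ and $\delta w_{g(i)}\le w_i$. Its payoff at $i$ is
$$z_g(i)=\frac{w_i-\delta w_{g(i)}}{1-\delta}\in[0,w_i].$$
By telescoping, the stream $(z_g(g^k(i)))_{k\ge0}$ has discounted value $w_i$.

Given rules $g_0,\dots,g_{Q-1}$, possibly with repetitions, let $c$ be uniform on $\{0,\dots,Q-1\}$ and set
$$K_i=D\Big(\big(C(z_{g_c}(g_c^k(i)))\big)_{k\ge0}\Big).$$
This is the value of starting at $i$ when the rule is ambiguous.

**Lemma 2.** *An $(r,v)$-trap exists if*
$$(1-\delta)v+\delta K_{i+1}<w_i\qquad\text{for all }0\le i<n.\tag{12}$$

**Proof.** *Step 1: the problem.* Let $N>n$ be prime, and let $\mathbb F=\{0,\dots,N-1\}$ be the field with $N$ elements. A *secret* $\omega$ consists of keys $y_1,\dots,y_n\in\mathbb F$ and polynomials $T_1,\dots,T_n$ over $\mathbb F$ with $\deg T_j<j$. Put
$$y_0=0,\qquad \sigma_j=T_j(0),\qquad c_j=\sigma_j\bmod Q.$$
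A state is a pair $(\omega,\xi)$ with $\xi\in\mathbb F\setminus\{0\}$. There is one model for each secret, under which $\omega$ is fixed and $\xi$ is uniform. The prior is uniform. The actions are the following.

- Action $s$ pays $r$ and has a single outcome.
- Action $b$ pays $v$ and reveals $(\xi,T_1(\xi),\dots,T_n(\xi))$.
- A *coded* action is a tuple $(x,j,y,\sigma)$ with $0\le x\le n$, $1\le j\le n$, and $y,\sigma\in\mathbb F$. It succeeds if $(y,\sigma)=(y_x,\sigma_j)$. In that case, with $i=\min\{x+j,n\}$ and $g=g_{c_j}$, it pays $z_g(i)$ and reveals its success and the keys $y_0,\dots,y_{x+g(i)-i}$. Otherwise it pays 0 and reveals only its failure.

The index $x+g(i)-i$ never exceeds $n$, and payoffs are functions of actions and outcomes.

*Step 2: beliefs.* The *position* of a history is $(x,j)$, where $x$ is the largest index of a revealed key (initially 0) and $j$ is the number of plays of $b$, capped at $n$. Its *rank* is $\min\{x+j,n\}$. At this position, a coded action with indices $(x',j')$ is a *guess* if $x'>x$ or $j'>j$.

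A possible history is *clean* if the observed points $\xi$ are distinct and all guesses have failed. At a clean history, $j=0$ implies $x=0$. The DM knows $y_0,\dots,y_x$ and, by interpolation, $T_1,\dots,T_j$. He therefore knows whether any coded action other than a guess will succeed.

Condition the prior only on the revealed keys and polynomial values. Then each $y_{x'}$ with $x'>x$ is uniform. So is each $\sigma_{j'}$ with $j'>j$, because the values of $T_{j'}$ at any $j+1\le j'$ distinct points are independent and uniform. At a clean history of length at most $t$, the posterior is this distribution further conditioned on at most $t$ failures, each of probability at least $1-1/N$. The two distributions thus differ by at most $t/N$ on every event.

Below, $o(1)$ and "eventually" refer to $N\to\infty$. For each fixed $t$, they are uniform over rational strategies, actions, and clean histories of length at most $t$. In this sense:

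- a guess succeeds with posterior probability $o(1)$;
- if $j<n$, the posterior distribution of $c_{j+1}$ is within $o(1)$ of uniform;
- under every model, $b$ draws a previously observed point with probability $o(1)$.

*Step 3: behavior.* At a clean history with position $(x,j)$, the *intended* action is $s$ if $j=0$, and $(x,j,y_x,\sigma_j)$ otherwise.

At rank $n$, the intended action pays 1, has a known outcome, and leads to another clean history of rank $n$. For any rational strategy, the infimum $I$ of $W$ over these histories therefore satisfies $I\ge1-\delta+\delta I$. Hence $I=1$, and all subsequent expected payoffs equal 1 under every remaining model.

We show by downward induction on $i<n$ that, eventually, every rational strategy chooses the intended action at clean histories of rank $i$. An intended coded action preserves cleanliness and $j$, and it moves the rank according to $g_{c_j}$. The induction hypothesis and the preceding paragraph therefore imply that, at clean histories of rank $\ell>i$ and for each fixed $k$, eventually
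$$X_k^h=z_{g_{c_j}}(g_{c_j}^k(\ell))\quad\text{on }\operatorname{supp}\mu_h.\tag{13}$$

Consider a clean $h$ with position $(x,j)$ and $x+j=i<n$. There are three kinds of actions.

*(A) Action $b$.* Unless it draws an old point, it leads to a clean history with position $(x,j+1)$. By Step 2 and (13),
$$W(h,b)=(1-\delta)v+\delta K_{i+1}+o(1).$$

*(B) A coded action $a$ that is not a guess, succeeds, and reveals a new key.* Let its indices be $x'\le x$ and $j'\le j$, and put $i'=x'+j'$ and $g=g_{c_{j'}}$. The next history is clean and has rank $\min\{n,g(i')+j-j'\}>i$. Since $c_j$ is already known, the continuation stream in (13) is the same under all remaining models. Therefore
$$W(h,a)\le w_{i'}+\delta(j-j')\eta+o(1)=w_i-(x-x')\eta-(1-\delta)(j-j')\eta+o(1).$$
If $a$ is intended, then $W(h,a)=w_i+o(1)$. If not, then $(x',j')\ne(x,j)$, and $W(h,a)\le w_i-(1-\delta)\eta+o(1)$.

*(C) Any other action $a$.* Outside a set of models of posterior probability $o(1)$, it yields one particular outcome. Let $z$ be the corresponding payoff and $h'$ the resulting history, which is clean and has rank $i$. By uniform continuity of $C$,
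$$W(h,a)=(1-\delta)z+\delta W(h')+o(1).$$
If $a$ is intended, then $z=w_i$. Otherwise $z\le w_i-\min\{r,\eta\}$. Indeed, a failure pays 0, while an unintended $s$ or an unintended successful action pays at most $w_{i-1}$.

Now define
$$\overline W=\sup_{t\ge i}\ \limsup_N\ \sup W(h),\qquad \underline W=\inf_{t\ge i}\ \liminf_N\ \inf W(h),$$
where the inner extrema range over rational strategies and clean histories of rank $i$ and length at most $t$. Since $W(h)$ is the value of some action, (A)–(C) and (12) give
$$\overline W\le\max\{w_i,\ (1-\delta)w_i+\delta\overline W\}.$$
Since $W(h)$ is at least the value of the intended action,
$$\underline W\ge\min\{w_i,\ (1-\delta)w_i+\delta\underline W\}.$$
It follows that $\overline W\le w_i\le\underline W$, so $W(h)=w_i+o(1)$. By (A)–(C) and (12), every unintended action then has value at most $w_i-\gamma+o(1)$, for some $\gamma>0$ independent of $N$. Eventually no such action is chosen, which completes the induction.

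In particular, for large $N$ every rational strategy chooses $s$ at the empty history. Its continuation after $s$ is again a rational strategy for the same problem. Thus every rational strategy plays $s$ forever.

*Step 4: stationarity.* Take the strategy given by Proposition 2. Add to each state an independent, payoff-irrelevant coin toss that every action reveals. The probability of heads is $1/3$ or $1/2$, with equal prior probabilities and independently of $\omega$.

After $k$ heads and $l$ tails, the posterior odds of the two biases are $2^{k+2l}/3^{k+l}$. The posterior therefore determines the date. Hence the strategy that ignores the coin is stationary in the enlarged problem. Its values are unchanged, so it is rational. It plays $s$ forever. □

For $p\in[0,1]$, let $\rho_p(w)$ be the premium $\mathbb EZ-C(Z)$ of the variable that equals 1 with probability $p$ and $w$ otherwise. For $w\in(0,1]$, let
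$$\beta(w)=\max\{\delta^k:k\ge0,\ \delta^k\le w\}.$$
Then $\beta(w)\ge\delta w$, and $\beta(w)=\delta$ for $\delta\le w<1$.

**Lemma 3.** *An $(r,v)$-trap exists if, for some rational number $p\in(0,1)$,*
$$(1-\delta)(v-w)<\delta\,\beta(w)\,\rho_p(w)\qquad\text{for all }w\in[r,v].\tag{14}$$

**Proof.** Let $g^*(i)$ be the largest index with $\delta w_{g^*(i)}\le w_i$. Then $w_{g^*(i)}$ is within $\eta$ of $\min\{1,w_i/\delta\}$. Define
$$\zeta_k(w)=\min\Big\{1,\frac{(w\delta^{-k}-\delta)^+}{1-\delta}\Big\}.$$
By telescoping, $D(\zeta(w))=w$. For each $k$, the difference $z_{g^*}((g^*)^k(i))-\zeta_k(w_i)$ tends to zero uniformly in $i$ as $n\to\infty$.

Let the random stream $Z$ equal $\zeta(w)$ with probability $p$ and the constant stream $w$ otherwise. Put
$$\Lambda(w)=D\big((\mathbb EZ_k-C(Z_k))_k\big)=w-D\big((C(Z_k))_k\big).$$
This function is continuous and nonnegative. Since $\zeta_k(w)=1$ whenever $\delta^k\le w$, we have $\Lambda(w)\ge\beta(w)\rho_p(w)$. Therefore
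$$(1-\delta)v+\delta(w-\Lambda(w))<w$$
holds on $[r,v]$ by (14). It holds on $(v,1]$ because $\Lambda\ge0$. By compactness, it holds with a uniform margin on $[r,1]$.

Let a fraction $p$ of the rules be $g^*$ and the rest be the identity. As $n\to\infty$, we have $\eta\to0$ and $K_i-(w_i-\Lambda(w_i))\to0$ uniformly in $i$. Hence (12) holds for large $n$. □

**Proof of Theorem 3.**

(i) Sufficiency is Theorem 2(a). Conversely, suppose that $\delta>0$ and $\phi$ is not affine. By continuity, $\phi$ is not affine on $[v,1]$ for some $v\in(0,1)$, and concavity then gives $\rho_{1/2}(v)>0$. Since $\rho_{1/2}$ is continuous and $\beta(w)\ge\delta w$, condition (14) holds for $r<v$ close to $v$.

(ii) Hoeffding's lemma states that $\log\mathbb Ee^{-\lambda(Z-\mathbb EZ)}\le\lambda^2\ell^2/8$ when $Z$ lies in an interval of length $\ell$. Hence
$$\kappa(\ell)\le\frac{\lambda\min\{\ell,1\}^2}{8}\le\frac{\lambda\ell}{8},\qquad \pi\le\delta\min\{1,\lambda/4\}.$$
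Theorem 1 gives the upper bound.

For $w\le1/2$,
$$\rho_{1/2}(w)=\frac1\lambda\log\cosh\frac{\lambda(1-w)}2\ge\frac1\lambda\log\cosh\frac\lambda4>\frac{\min\{\lambda,1\}}{33}.$$
For $\lambda\le1$, the last inequality follows from $\log\cosh x\ge x^2/2-x^4/12$. It extends to $\lambda>1$ because $\lambda^{-1}\log\cosh(\lambda/4)$ is increasing.

Take $v=1/2$ and $r=v-B/68\ge33/68$. For $w\in[r,v]$,
$$(1-\delta)(v-w)\le\frac{\delta^2\min\{\lambda,1\}}{68}<\delta^2w\,\rho_{1/2}(w),$$
so Lemma 3 applies.

(iii) The upper bound for regular $\phi$ follows from Theorem 1 and $\pi\le\delta$.

For the lower bound, take $r=\min\{\delta,1-\delta\}$ and $r<v<r/(1-\delta)$, so that $v<1$. On $[r,1]$ we have $\zeta_0(w)=(w-\delta)^+/(1-\delta)$. The function
$$w\mapsto(1-\delta)v+\delta\zeta_0(w)-w$$
is convex and is negative at $r$ and at 1. It is therefore bounded above by a negative constant on $[r,1]$.

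Let $g_c(i)=g^*(i)$ if $i\equiv c\pmod Q$, and $g_c(i)=\min\{i+1,n\}$ otherwise. These are saving rules once $\delta\eta\le(1-\delta)r$. Fix $i$ and $k<Q$.

If $i+k\le n$, the rule with $c\equiv i+k\pmod Q$ advances one step in each of the first $k$ periods and then applies $g^*$. Its date-$k$ payoff is at most $\zeta_0(w_i)+O(Q\eta)$, with a constant depending only on $\delta$. If $i+k>n$, the same bound holds for every rule, because $w_i>1-Q\eta$.

Under $\phi_\lambda$, the certainty equivalent of $Q$ equally likely numbers exceeds their minimum by at most $(\log Q)/\lambda$. Thus
$$K_i\le\zeta_0(w_i)+O(Q\eta)+\frac{\log Q}{\lambda}+\delta^Q.$$
Choose $Q$ large, and then $n$ large. Condition (12) then holds for all large $\lambda$. Letting $v\uparrow r/(1-\delta)$ gives
$$\liminf_{\lambda\to\infty}\mathcal E(\phi_\lambda,\delta)\ge\frac{\delta r}{1-\delta}=\min\Big\{\delta,\frac{\delta^2}{1-\delta}\Big\}.$$

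(iv) If $Z$ lies in an interval of length $\ell$, then
$$\phi(\mathbb EZ)-\mathbb E\phi(Z)\le\ell\sup_{|x-y|\le\ell}|\phi'(x)-\phi'(y)|.$$
Since $\min\phi'>0$, it follows that $\kappa(\ell)=o(\ell)$. Hence $\pi\le\delta\kappa(1)+o(\delta)$, and Theorem 1 gives $\limsup_{\delta\to0}\mathcal E/\delta^2\le\kappa(1)$.

For the reverse inequality, we may assume $\kappa(1)>0$. Concavity gives $\phi(Z)\ge Z\phi(1)+(1-Z)\phi(0)$, so $\kappa(1)=\max_p\rho_p(0)$. Given $0<\gamma<\kappa(1)$, choose a rational $p$ and $v\in(0,1)$ with $\rho_p(v)>\gamma$. Put $r=v-\gamma\delta^2$. For small $\delta$ we have $\beta=\delta$ and $\rho_p>\gamma$ on $[r,v]$. Then (14) holds, and $\mathcal E\ge\gamma\delta^2$.

(v) By strict concavity, $\rho_{1/2}$ has a positive minimum on $[r,v]$. Since $\beta\ge\delta r$ there, (14) holds for all $\delta$ close enough to 1. □
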